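# Two Features Suffice: Teaching Inverse Reinforcement Learners via Demonstrations Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who imitates a teacher by matching feature expectations may lack the features on which the true reward depends. The known remedy is to give her more features. We show that two features are enough if she trains by policy gradients and starts each lesson from her current policy. Suppose that she sees two independent feature expectations and that the choice of action in each state can affect them. Then, in every finite MDP, a finite sequence of demonstrations takes her from any fully mixed policy exactly to any other. This holds for all full-rank log-linear policy parametrizations outside a proper algebraic set, even if her features are orthogonal to the true reward. Neither condition on the features can be dropped. We also give a teaching algorithm that needs no knowledge of the learner's parametrization, and we determine how features trade off against demonstrations.

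## 1 Introduction

Learning from demonstrations replaces the design of a reward function by the choice of features. The learner matches the teacher's feature expectations, and if the reward is linear in those features she inherits the teacher's performance [1, 22]. In practice, her features are often incomplete.

Haug, Tschiatschek and Singla [8] asked whether a teacher can overcome such a *worldview mismatch*. They bounded the learner's loss in terms of the *teaching risk*, the length of the part of the reward vector that she cannot see. When this risk is large, demonstrations give no useful guarantee for an arbitrary feature-matching learner, so their teacher supplies new features.

That conclusion concerns a learner who may return any matching policy. A learner who continues training from her current parameters is more predictable, and she has a memory. If the demonstrations go around a closed loop, her feature expectations return to their initial values, but her policy need not. We show that the teacher can use this effect to control the entire policy.

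Our main contributions are:

1. We characterize the worldviews under which a generic gradient learner can be taught every fully mixed policy. The criterion does not involve the reward, and it can hold with two features at maximal teaching risk (Theorem 1). We also treat learners with small policy classes (Theorem 2).
2. We construct one sequence of near-optimal demonstrations that works for all generic parametrizations and all initial policies (Theorem 3).
3. We quantify the teaching effort. With $\ell$ features, $m$ lessons and $n$ logits, the teachable policies have dimension $\min(\ell m,n)$. Under a nondegeneracy condition, $O(\log(1/\varepsilon))$ lessons give an $\varepsilon$-optimal policy (Theorem 4).

## 2 Related Work

We use the model of worldview mismatch from [8]. Other work on teaching inverse reinforcement learners selects informative demonstrations for a learner who has the relevant features [4, 5, 10], or adapts them to her constraints [20]. Iterative teaching of gradient learners was studied for supervised learning in [15]. Our learner is an exact-gradient version of the apprenticeship learner of Ho, Gupta and Ermon [9].

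The effect of loops is classical in robotics, where minimum-norm control of a redundant arm does not repeat its configuration along closed paths [7, 12, 19]. In machine learning, Lie brackets have been used to identify parametrizations that behave like mirror descent [14] and to predict the effect of data order [17]. Recent work studies the states reachable by reweighting a training set [23] and the controllability of learners in games [21]. The idea of steering by brackets is due to this literature and to geometric control theory [2].

The difficulty lies in proving that the brackets span. Lobry [16] showed that they do for a generic pair of smooth vector fields. His theorem allows arbitrary perturbations and says nothing about policy gradients in a given MDP. We fix an arbitrary MDP and an arbitrary worldview satisfying our criterion, vary only a constant matrix, and prove that the brackets span at every policy. To our knowledge, no such result was known. The proof uses valuations on subvarieties of a torus, in the spirit of Bieri and Groves [3].

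## 3 The Model

**Basic definitions.** Consider a finite MDP with states $S$, action sets $A_s$ and discount factor $\gamma\in(0,1)$. We delete states that no policy can reach. The reward is $\langle\mathbf w^*,\boldsymbol\phi(s)\rangle$, where $\boldsymbol\phi:S\to\mathbb R^k$ and $\|\mathbf w^*\|=1$. For a stationary policy $\pi\in\Pi$, put
$$\mu(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\boldsymbol\phi(s_t),\qquad R(\pi)=\langle\mathbf w^*,\mu(\pi)\rangle,\qquad R^*=\max_\pi R(\pi).$$
The learner's *worldview* is a matrix $A^L$, and she observes $A^L\mu(\pi)$. Its teaching risk is the norm of the projection of $\mathbf w^*$ onto $\ker A^L$. Let $\ell$ be the dimension of the polytope $A^L\mu(\Pi)$. After deleting rows that are redundant for matching, we may assume that $A^L$ has $\ell$ rows. We write $Y\subset\mathbb R^\ell$ for the interior of the polytope.

A policy is *fully mixed* if every action has positive probability. Fix a reference action $a_s$ in each state. Fully mixed policies $\pi_\theta$ then correspond bijectively to logit vectors
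$$\theta_{s,a}=\log\frac{\pi_s(a)}{\pi_s(a_s)}\quad(a\ne a_s),\qquad \theta\in\mathbb R^n,\quad n=\sum_s(|A_s|-1).$$
We assume $n\ge2$. Let $F(\theta)=A^L\mu(\pi_\theta)$, and let $J(\theta)$ be its Jacobian.

**Problem formulation.** As in [8], the teacher knows the MDP and the worldview, and may give demonstrations in the form of feature expectations. A *lesson* is the vector $y\in Y$ that the learner observes when a fully mixed policy is demonstrated. The learner responds by changing her logits from $\theta$ to $\Lambda(\theta,y)$. We ask which policies a sequence of lessons can produce. The worldview is never changed.

**Assumptions on the learner.** Her policy is log-linear: $\theta=\theta_0+M\omega$, with $M\in\mathbb R^{n\times p}$ fixed and $\omega$ trainable. We call $G=MM^\top$ her *kernel*. Gradient descent in $\omega$ on $\frac12\|F-y\|^2$ is
$$\theta\leftarrow\theta+\eta\,GJ(\theta)^\top\big(y-F(\theta)\big).\tag{1}$$
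This is a policy gradient step for the estimated reward $\langle y-F(\theta),A^L\boldsymbol\phi\rangle$.

We need only her first-order response to small changes. Let $\sigma(\theta)$ be the least eigenvalue of $JGJ^\top$. Where it is positive, put
$$\Gamma=GJ^\top(JGJ^\top)^{-1}.$$
We call $\Lambda$ a **gradient learner** with kernel $G$ if, for each $\sigma_0>0$, there are $r,C>0$ with the following property. On the set where $\sigma(\theta)\ge\sigma_0$ and $\|y-F(\theta)\|\le r$, the map $\Lambda$ is continuous and
$$F(\Lambda)=y,\qquad\Lambda-\theta\in\operatorname{im}G,\qquad\big\|\Lambda-\theta-\Gamma(\theta)(y-F(\theta))\big\|\le C\|y-F(\theta)\|^2.\tag{2}$$

Lemma 2 in the Appendix verifies this for three learners:

- iteration (1), with a small fixed step size, run to convergence;
- the corresponding gradient flow;
- for invertible $G$, the *minimal-change learner*, who moves to a nearest point of $F^{-1}(y)$ in the norm $(v^\top G^{-1}v)^{1/2}$.

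The first two keep their old policy on any lesson for which they fail to converge.

**Why the order of lessons matters.** Small lessons move the learner along the columns of $\Gamma$, and these directions vary with $\theta$. A slowly traversed small square in $Y$ therefore displaces her along a Lie bracket of two columns. To reach every policy, brackets must supply all $n-\ell$ hidden directions. Checking this at typical policies is insufficient, since a single invariant hypersurface could separate the learner from her target.

## 4 Teachability

**Definition of adequate worldviews.** A state $s$ is *visible* if some two policies that differ only at $s$ have different values of $A^L\mu$. A worldview is **adequate** if $\ell\ge2$ and every state with more than one action is visible.

**Theorem 1.**

*(a) Suppose the worldview is adequate. There is a nonzero polynomial $P$ on symmetric matrices such that the following holds for every gradient learner with a positive definite kernel $G$ satisfying $P(G)\neq0$. For every open convex $B\subseteq Y$ and all $\theta_0,\theta^*\in F^{-1}(B)$, a finite sequence of lessons in $B$ takes her from $\theta_0$ exactly to $\theta^*$. In particular, taking $B=Y$, every fully mixed policy can be taught from every other.*

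*(b) Suppose the worldview is not adequate. For every positive definite $G$ and every $\theta_0$, the gradient-flow learner can reach only a null set of logits.*

All proofs are given in the Appendix.

**Significance of adequacy.** If $p\ge n$ and $M$ is drawn from any density, the conditions on $G$ hold almost surely. Fully mixed policies are dense, so every reward can then be taught to any accuracy, whatever the teaching risk. The proof uses only lessons near which $\Lambda$ is continuous. Hence finitely many sampled trajectories per lesson suffice for any given accuracy and confidence.

The freedom to choose $B$ also reveals a vulnerability. Suppose the learner already imitates a fully mixed expert perfectly. Since $F$ is an open map, demonstrations arbitrarily close to that expert fill a ball in $Y$. They can therefore move her to any fully mixed policy with the same observed feature expectations, including those with nearly the worst true reward.

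**Small policy classes.** If $p<n$, the teacher can at best reach the policies that the learner can represent. She can reach almost all of them, and some states may now be invisible.

**Theorem 2.** *Let $n_v$ be the number of logits at visible states, and suppose $2\le\ell<p\le n_v$. For almost every $M\in\mathbb R^{n\times p}$ and then almost every $\theta_0$, each gradient learner with kernel $MM^\top$ can be taken from $\theta_0$ to every point of a relatively open, full-measure subset of $\theta_0+\operatorname{im}M$.*

**Absence of obstructions.** Both theorems rest on a statement about rational functions. Write $x_i=e^{\theta_i}$. Call a map $F:\mathbb R^n\to\mathbb R^\ell$ *admissible* if

1. it is rational in $x$, with a denominator that does not vanish for $x>0$;
2. its Jacobian has rank $\ell$ everywhere;
3. for some $u$, the Hessian of $f=\langle u,F\rangle$ is invertible at some point.

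Lemma 1 shows that the learner's map is always admissible as a function of the visible logits.

**Proposition 1.** *Let $F$ be admissible with $\ell\ge2$. Take $f$ as above and $g=\langle u',F\rangle$ with $u'$ independent of $u$. Let $Z_G$ be the set of points where $G\nabla f$, $G\nabla g$ and their iterated brackets fail to span $\operatorname{im}G$.*

*(a) There is a nonzero polynomial $P$ such that $Z_G=\emptyset$ for all positive definite $G$ with $P(G)\ne0$.*

*(b) For $2\le p\le n$ and almost every $M\in\mathbb R^{n\times p}$, the set $Z_{MM^\top}$ is closed and, in the coordinates $x$, semialgebraic of dimension at most $n-2$.*

The proof is a parameter count. An obstruction of codimension $c$ forces $G$ to satisfy $c+1$ linear equations whose coefficients involve only $c$ free parameters. The second feature supplies the extra equation.

## 5 Teaching

**Teaching an unknown learner.** The lessons in Theorem 1 depend on the learner and her initial policy. We now remove this dependence. As in the algorithm of [8], the teacher may evaluate the learner's performance after each lesson.

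Fix $\varepsilon>0$. The lessons given by fully mixed policies with $R>R^*-\varepsilon$ form a nonempty open set. Choose an open ball $B$ whose closure lies in this set and avoids $\Sigma$, the finite union of proper affine subspaces defined in Lemma 1(c). Let $y^0$ be its centre. List all polygonal paths in $B$ that start at $y^0$ and whose other vertices are rational, repeating each infinitely often.

> **Algorithm 1: LoopTeach**
>
> 1. Give the lesson $y^0$.
> 2. For $j=1,2,\dots$:
>    - Let $q_j$ be the $j$-th path followed by its reverse, and let $|q_j|$ be its length.
>    - Cut each edge into pieces of length at most $e^{-j(1+|q_j|)}$.
>    - Give the endpoints as lessons, stopping as soon as $R(\pi^L)>R^*-\varepsilon$.

**Theorem 3.** *Suppose the worldview is adequate. Consider any gradient learner who matches every lesson and has a positive definite kernel with $P(G)\ne0$. From every initial $\theta_0$, Algorithm 1 terminates. Without its stopping rule, the learner's successive logits are dense in $F^{-1}(B)$.*

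Matching every lesson is the exact form of the assumption in [8], and the minimal-change learner satisfies it.

**Number of lessons.** Algorithm 1 is an exhaustive search. For a teacher who knows the learner, we have quantitative statements.

**Theorem 4.** *Consider the minimal-change learner.*

*(a) Suppose every state with more than one action is visible. For almost every positive definite $G$ and then almost every $\theta_0$, the set reachable with $m$ lessons has Hausdorff dimension $\min(\ell m,n)$ for every $m$.*

*(b) Suppose $\ell\ge2$, and let $\pi^*$ be a deterministic optimal policy such that every change of its action in a single state changes $A^L\mu$. For positive definite $G$ outside a proper algebraic set and every $\theta_0$, an $\varepsilon$-optimal policy can be taught with $O(\log(1/\varepsilon))$ lessons as $\varepsilon\to0$. The implied constant depends on the instance.*

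By (a), the teachable set has full dimension exactly when $m\ge n/\ell$. In this sense, halving the number of features doubles the number of lessons.

## 6 Examples

**Maximal teaching risk.** Take the five-cell corridor of [8], with one-hot features and $\mathbf w^*\propto(-1,-\frac12,0,\frac12,1)$. Let
$$A^L=\begin{pmatrix}0&0&1&0&0\\0&2&0&0&1\end{pmatrix}.$$
Then $A^L\mathbf w^*=0$, so the teaching risk is $1$.

The set $\mu(\Pi)$ is three-dimensional, and its only affine relations fix the total visits to odd cells and to even cells. The two rows are independent modulo these relations, so $\ell=2$. The optimal policy moves right whenever it can. Reversing its action in cell 2, 3 or 4 changes the discounted number of visits to cell 3. Thus Theorems 1(a), 3 and 4 all apply.

**Random worldviews.** Suppose the features are one-hot in the state, $\dim\mu(\Pi)\ge2$, and each state offering a choice has two actions with different transition laws. For a fixed fully mixed policy, the map from state rewards to value functions is a linear isomorphism. Almost every reward therefore has a nonzero policy gradient at each such state. Hence two Gaussian rows almost surely give an adequate worldview, although their expected squared teaching risk is $1-2/|S|$.

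**Exceptional kernels.** The condition $P(G)\ne0$ cannot be omitted. Take $n$ initial states, each with two actions leading to separate absorbing states. Then
$$F(\theta)=\text{const}+\sum_i \frac{c_i}{1+e^{-\theta_i}}$$
for some $c_i\in\mathbb R^\ell$. If $G$ is diagonal, as it is here for tabular softmax, gradient flow satisfies
$$\frac{d}{dt}\,\frac{2\theta_i+2\sinh\theta_i}{G_{ii}}=\langle c_i,y-F(\theta)\rangle .$$
The learner thus stays on an $\ell$-dimensional manifold. For an adequate worldview, an arbitrarily small generic perturbation of $G$ removes this restriction.

## 7 Conclusions and Outlook

For generic gradient learners, a worldview mismatch need not limit what can be taught. Two features that respond to every decision let the teacher select any fully mixed policy. The same mechanism means that checking each demonstration separately cannot certify the policy they produce together.

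Our results assume a constant kernel, and they do not bound the number of lessons by a polynomial in the size of the MDP. They also do not cover learners who retrain from scratch, for whom only the last lesson matters. Efficient teaching and kernels that change during training are natural next questions.

## A Preliminaries

We use Sard's theorem, Brouwer's theorem, basic facts about semialgebraic sets, and the following three results.

- **Chow–Rashevskii** [2]. If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward flows of these fields.
- **Seidenberg** [18]. In a Noetherian ring containing $\mathbb Q$, a derivation that preserves an ideal preserves each of its minimal primes.
- **Mac Lane** [6]. For a divisible ordered abelian group, the series $\sum c_\alpha t^\alpha$ with complex coefficients and well-ordered support form an algebraically closed field.

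**Lemma 1.**

*(a) $F$ is rational in $x$, with a denominator that does not vanish for $x\ge0$. Each of its partial derivatives in $\theta$, of any order, is bounded.*

*(b) $F$ is a submersion onto $Y$, and $F^{-1}(B)$ is connected for convex $B\subseteq Y$.*

*(c) There is a finite union $\Sigma$ of proper affine subspaces of $\mathbb R^\ell$ such that, for every positive definite $G$, the function $\sigma$ has a positive lower bound on the preimage of each compact set disjoint from $\Sigma$.*

*(d) If $\ell\geq1$, then $F$ is admissible as a function of the visible logits.*

*Proof.* (a) The discounted state occupancy is $d^\pi=(I-\gamma T_\pi^\top)^{-1}D$, where $T_\pi$ is the transition matrix and $D$ the initial distribution. It is rational in $\pi$ and smooth near the compact set $\Pi$. Moreover, $\pi_\theta$ is rational in $x$, and
$$\frac{\partial\pi_s(b)}{\partial\theta_{s,a}}=\pi_s(a)\big(\mathbf 1_{a=b}-\pi_s(b)\big).\tag{3}$$
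So each derivative of $F$ extends continuously to $\Pi$.

(b) The map $\theta\mapsto\nu(s,a)=d^\pi(s)\pi_s(a)$ is a diffeomorphism onto the positive solutions of the Bellman flow equations. Its inverse normalizes $\nu(s,\cdot)$. These solutions form the relative interior of the occupancy polytope, and $F$ is linear in $\nu$. Both claims follow.

(c) Each face of $\Pi$ restricts the available actions. Take the affine hull of its image under $A^L\mu$, and let $\Sigma$ be the union of those hulls that are proper.

At a point in the relative interior of a face, the vector fields (3) span the tangent space of that face. Apply the proof of (b) to the restricted MDP, with unreachable states deleted. It shows that the extended Jacobian maps onto the direction space of the corresponding hull. The extended Jacobian therefore has rank $\ell$ whenever $A^L\mu(\pi)\notin\Sigma$. Compactness of $\Pi$ gives the bound.

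(d) Only the Hessian condition remains. For a visible state $s$, the vectors $u$ for which $\langle u,F\rangle$ does not depend on the block $\theta_s$ form a proper subspace. Choose $u$ outside all these subspaces. By analyticity, there is a point $\theta$ where every visible block of $\nabla f$ is nonzero and the Hessian has its maximal rank.

Suppose this Hessian is singular. By the constant rank theorem, $\nabla f$ locally maps onto a manifold $N$. Since the Hessian is symmetric, its kernel is the normal space of $N$ at $\nabla f$. The kernel is therefore constant along each level set of $\nabla f$, so these level sets are locally affine. Hence there is $e\ne0$ such that $\nabla f(\theta+te)$ is constant for small $t$, and by analyticity for all $t$.

Choose $s$ with $e_s\ne0$, and put $e_{s,a_s}=0$. No action both maximizes and minimizes $e_{s,\cdot}$. So each $\pi_s(a)$ tends to zero in at least one direction along the line. By (3), $|\partial f/\partial\theta_{s,a}|\le C\pi_s(a)$. The block $s$ of $\nabla f(\theta)$ thus vanishes, a contradiction. ∎

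**Lemma 2.** *Iteration (1) with $\eta\le1/\sup\|JGJ^\top\|$, gradient flow, and the minimal-change learner are gradient learners. The constants at $\theta$ depend only on $G$, $\eta$, $\sigma_0$ and bounds for the first three derivatives of $F$ within distance one of $\theta$.*

*Proof.* We have $\sigma\ge\sigma_0/2$ on a ball of fixed radius about $\theta$. In this ball, the residuals $e_i=y-F(\theta^i)$ of (1) satisfy
$$e_{i+1}=(I-\eta JGJ^\top)e_i+O(\|e_i\|^2).$$
For small $e_0$ they decay geometrically. The total movement is $O(\|e_0\|)$, so the iterates stay in the ball. They converge uniformly, and the limit is continuous in $(\theta,y)$.

Summing the updates and applying Taylor's formula, we find that the displacement $v$ satisfies, for some $u$,
$$v=GJ(\theta)^\top u+O(\|e_0\|^2),\qquad J(\theta)v=e_0+O(\|e_0\|^2).\tag{4}$$
Solving for $u$ gives (2). For gradient flow, use $\dot e=-JGJ^\top e$ in the same way.

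For the minimal-change learner, we have just found a matching point at distance $O(\|e_0\|)$. Every nearest point $\theta'$ is therefore that close. It satisfies the Lagrange equations
$$\theta=\theta'+GJ(\theta')^\top u,\qquad y=F(\theta'),\tag{5}$$
with $u=O(\|e_0\|)$. This gives (4), with $u$ replaced by $-u$. At $u=0$, the derivative of the right sides of (5) in $(\theta',u)$ is
$$\begin{pmatrix}I&GJ^\top\\J&0\end{pmatrix},$$
which is invertible. By the inverse function theorem, the nearby solution is unique and continuous in $(\theta,y)$. ∎

## B Proof of Proposition 1

Let $\mathbb F\subset\mathbb R$ be the field generated by the finitely many coefficients of $f$ and $g$. Call $M\in\mathbb R^{n\times p}$ *generic* if its entries are algebraically independent over $\mathbb F$. Almost every $M$ is generic. Put $G=MM^\top$, $X_1=G\nabla f$ and $X_2=G\nabla g$. A *bracket minor* is a $p\times p$ minor of a matrix whose columns are chosen from $X_1$, $X_2$ and their iterated brackets. For $M$ of rank $p$, the set $Z_G$ is the common zero set of these minors.

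**Step 1: for generic $M$, some bracket minor is not identically zero.**

Let the Hessian of $f$ be invertible at $\theta_1$. Choose $v_0$ orthogonal to $\nabla f(\theta_1)$ but not to $\nabla g(\theta_1)$. There is a neighbourhood $U$ of $\theta_1$ such that $\nabla f(U)$ is open and, for all $v$ near $v_0$, we have $\partial_vg\ne0$ on $U$ and $v^\perp\cap\nabla f(U)\ne\emptyset$. Fix such a $v$ with coordinates linearly independent over $\mathbb Q$. Define
$$\xi=(\partial_vg)\nabla f-(\partial_vf)\nabla g.$$
The values of $\xi$ lie in $v^\perp$. On $U\cap\{\partial_vf=0\}$ they are nonzero multiples of $\nabla f$, which ranges there over an open subset of $v^\perp$. So they span $v^\perp$.

We claim that the vectors $\partial_v^j\xi(\theta_1)$, $j\ge0$, already span $v^\perp$. If $e$ is orthogonal to all of them, then $\langle e,\xi\rangle$ vanishes on the line $\theta_1+\mathbb Rv$. Its numerator is a polynomial $\sum_\alpha c_\alpha x^\alpha$. On the line, this is a sum of exponentials with distinct frequencies $\langle\alpha,v\rangle$. Thus all $c_\alpha$ vanish, and $e$ is orthogonal to every value of $\xi$. This proves the claim.

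Let $Q$ be the orthogonal projection onto a $p$-dimensional subspace $V$ containing $v$. Consider the rank-$p$ kernel $G_\epsilon=vv^\top+\epsilon Q$. On $U$, the fields
$$\frac{G_\epsilon\nabla g}{\partial_vg}=v+\epsilon\frac{Q\nabla g}{\partial_vg},\qquad\frac{G_\epsilon\xi}{\epsilon}=Q\xi$$
are combinations of $G_\epsilon\nabla f$ and $G_\epsilon\nabla g$ with smooth coefficients. By the Leibniz rule, their brackets lie pointwise in the span of these two gradient fields and their brackets.

As $\epsilon\to0$, the $j$-fold bracket of the first field with the second tends to $Q\partial_v^j\xi$. At $\theta_1$, finitely many of these limits, together with $v$, span $V$. So some bracket minor is nonzero for small $\epsilon$. That minor is a nonzero polynomial in $M$ with coefficients in $\mathbb F(x)$. It remains nonzero when any generic $M$ is substituted.

**Step 2: the common zeros form invariant varieties.**

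Fix a generic $M$ and suppose $\theta_0\in Z_G$. Let $b\in\mathbb F[x]$ be the product of the denominators of $f,g$ and the numerator of a $2\times2$ minor of $(\nabla f,\nabla g)$ that is nonzero at $\theta_0$. Put
$$\mathcal O=\mathbb C[x_1^{\pm1},\dots,x_n^{\pm1},1/b].$$
Since $\partial/\partial\theta_i=x_i\,\partial/\partial x_i$, both $X_1$ and $X_2$ are derivations of $\mathcal O$. The bracket minors generate an ideal $I$. It is nonzero by Step 1, and proper because it vanishes at $\theta_0$.

Let $X\in\{X_1,X_2\}$ have Jacobian $X'$. Differentiating a vector field $W$ componentwise gives $X(W)=[X,W]+X'W$. Therefore $X(W_1\wedge\dots\wedge W_p)$ is a sum of wedges in which one factor is replaced by its bracket with $X$, plus an $\mathcal O$-linear image of $W_1\wedge\dots\wedge W_p$. Hence $X$ preserves $I$.

Let $\mathfrak p$ be a minimal prime over $I$. By Seidenberg's theorem, $X_1$ and $X_2$ induce derivations of $K=\operatorname{Frac}(\mathcal O/\mathfrak p)$. Write
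$$d=\operatorname{trdeg}_{\mathbb C}K,\qquad c=n-d\ge1.$$
By the choice of $b$, the vectors $\nabla f,\nabla g\in K^n$ are linearly independent.

**Step 3: invariance imposes linear equations on $G$.**

Renumber so that $x_1,\dots,x_d$ is a transcendence basis of $K$. Let $\mathbb H$ be the series field in Mac Lane's theorem for $\mathbb Q^d$, ordered lexicographically. (For $d=0$ it is $\mathbb C$.) The assignment $x_i\mapsto t^{e_i}$ for $i\le d$ extends to an embedding $K\subset\mathbb H$ over $\mathbb C$. The *valuation* of a series is its least exponent.

Let $\delta_i$ be the derivation of $\mathbb H$ that multiplies the coefficient of $t^\alpha$ by $\alpha_i$. A $\mathbb C$-derivation $X:K\to\mathbb H$ is determined by its values on the transcendence basis. Thus $X=\sum_{i\le d}(Xx_i/x_i)\,\delta_i$. Apply this identity to $x_j$, with $X$ a $K$-linear combination of $X_1$ and $X_2$. We obtain
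$$(G\zeta)_j=\sum_{i\le d}\frac{\delta_ix_j}{x_j}\,(G\zeta)_i\qquad\text{for }j>d,\quad\zeta\in\operatorname{span}_K(\nabla f,\nabla g).\tag{6}$$
If $x_j$ has valuation $\alpha^{(j)}$, then $\delta_ix_j/x_j$ equals the rational number $\alpha^{(j)}_i$ plus terms of positive valuation.

Now let $K_0=\mathbb F(x_1,\dots,x_n)\subset K$. The constant terms of its elements of nonnegative valuation form a field $\kappa$ with $\mathbb F\subseteq\kappa\subseteq\mathbb C$. We have
$$\operatorname{trdeg}_{\mathbb F}\kappa\le c.\tag{7}$$
This is a case of Abhyankar's inequality, and the proof is short. Suppose $z_1,\dots,z_r\in K_0$ have nonnegative valuation and constant terms that are algebraically independent over $\mathbb F$. Every nonzero polynomial in the $z_i$ over $\mathbb F$ then has valuation zero. Distinct monomials in $x_1,\dots,x_d$ have distinct valuations. So $z_1,\dots,z_r,x_1,\dots,x_d$ are algebraically independent over $\mathbb F$, and $r+d\le n$.

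The matrix $(\nabla f,\nabla g)$ has entries in $K_0$. Multiply it on the right by the inverse of a $2\times2$ submatrix whose determinant has least valuation. By Cramer's rule, the result has entries of nonnegative valuation, and it contains an identity submatrix. The constant terms of its columns are therefore linearly independent vectors $h,h'\in\kappa^n$.

Insert these two columns into (6) and take constant terms. This gives
$$\lambda_j^\top Gh=\lambda_j^\top Gh'=0\quad(j>d),\qquad\lambda_j=e_j-\sum_{i\le d}\alpha_i^{(j)}e_i.\tag{8}$$
The $\lambda_j$ are $c$ linearly independent rational vectors.

**Step 4: counting parameters.**

Suppose $p=n$. The image of $M\mapsto MM^\top$ has interior, so the $N=n(n+1)/2$ upper triangular entries of $G$ are algebraically independent over $\mathbb F$.

The system (8) contains at least $c+1$ independent equations on symmetric matrices. To see this, evaluate them on $zz^\top$. They become the products of a $c$-dimensional and a two-dimensional space of linear forms in $z$. Choose bases of these spaces with leading monomials $a_1<\dots<a_c$ and $b_1<b_2$. The leading monomials
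$$a_1b_1<\dots<a_cb_1<a_cb_2$$
then belong to $c+1$ independent products. By (7),
$$N=\operatorname{trdeg}_{\mathbb F}\mathbb F(G)\le\operatorname{trdeg}_{\mathbb F}\kappa+\operatorname{trdeg}_\kappa\kappa(G)\le c+(N-c-1),$$
a contradiction. So $Z_G$ is empty for generic $M$.

By Hilbert's basis theorem, finitely many bracket minors define the condition $\theta\in Z_G$ jointly in $(G,x)$. By Tarski–Seidenberg, the positive definite $G$ with $Z_G\ne\emptyset$ form a semialgebraic set. This set misses a dense subset of the positive definite cone, so it lies in the zero set of a nonzero polynomial. This proves (a).

For general $p$, suppose $c=1$, and let $\lambda$ be the single vector in (8). The image of $M\mapsto MM^\top\lambda$ contains every $z$ with $\langle z,\lambda\rangle>0$: take one column equal to $z/\sqrt{\langle z,\lambda\rangle}$ and the others zero. So the entries of $G\lambda$ are algebraically independent over $\mathbb F$. But they satisfy two independent linear equations over $\kappa$, which gives $n\le1+(n-2)$.

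Thus every minimal prime has $c\ge2$. Finitely many choices of $b$ cover all points of $Z_G$, and (b) follows. ∎

## C Proofs of Theorems 1 and 2

A *lift* of a polygonal path $q$ in $\mathbb R^\ell$ is a solution of $\dot\vartheta=\Gamma(\vartheta)\dot q$ with $F(\vartheta(0))=q(0)$. Since $J\Gamma=I$, it satisfies $F(\vartheta)=q$ throughout.

**Lemma 3.** *Suppose $\sigma\ge\sigma_0>0$ along a lift of $q$. Cut $q$ into straight pieces of length at most $h$, and give their endpoints as lessons to a gradient learner starting at $\vartheta(0)$. If $he^{C|q|}\le1/C$, she stays within $he^{C|q|}$ of the corresponding points of the lift. Here $C$ depends only on $\sigma_0$, $G$, the constants in (2), and bounds on the derivatives of $F$ near the lift.*

*Proof.* Within a fixed distance of the lift, $\sigma\ge\sigma_0/2$, and $\Gamma$ and its derivative are bounded. Let $h_i$ be the length of the $i$-th piece and $e_i$ the error before it. Comparing (2) with the Taylor expansion of the lift gives
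$$e_{i+1}\le(1+Ch_i)e_i+Ch_i^2.$$
Hence $e_{i+1}+h\le(1+Ch_i)(e_i+h)$, and so $e_i\le he^{C|q|}$. For large enough $C$, the hypothesis keeps every step within the range of these estimates. ∎

**Lemma 4.** *Let $U$ be a connected, relatively open subset of $\theta_0+\operatorname{im}G$ containing $\theta_0$. Suppose $\sigma>0$ on $U$ and $U\cap Z_G=\emptyset$. Then lessons in $F(U)$ take any gradient learner with kernel $G$ from $\theta_0$ to any $\theta^*\in U$.*

*Proof.* Since $GJ^\top=\Gamma(JGJ^\top)$, the columns of $\Gamma$ and their brackets span $\operatorname{im}G$ on $U$. Compositions of their flows are lifts of polygons with edges parallel to the axes.

We first use Krener's argument [13]. Among all such compositions starting at $\theta_0$ and staying in $U$, choose one whose endpoint has maximal rank as a function of the flow times. Its image is locally a manifold. Every column of $\Gamma$ is tangent to this manifold, since otherwise appending its flow would increase the rank. All brackets are then tangent too, so the rank is $\dim U$.

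By Chow–Rashevskii, we can append further flows that end at $\theta^*$. This preserves the rank. Consequently, there are a closed ball $W\subset U$ centred at $\theta^*$ and a continuous family of polygons $q_z$, $z\in W$, whose lifts from $\theta_0$ end at $z$. These lifts stay in a compact subset of $U$.

Cut each edge into $N$ equal pieces, and let $\mathcal E_N(z)$ be the learner's final logits. For large $N$, the map $\mathcal E_N$ is continuous. By Lemma 3, it converges uniformly to the identity. Thus
$$z\mapsto\theta^*+z-\mathcal E_N(z)$$
maps $W$ into itself for large $N$. At a Brouwer fixed point, $\mathcal E_N(z)=\theta^*$. ∎

*Proof of Theorem 1.* For (a), $F$ is admissible by Lemma 1(d). Take $P$ from Proposition 1(a). By Lemma 1(b), the set $U=F^{-1}(B)$ is connected and $\sigma>0$ on it. Lemma 4 applies.

For (b), suppose a state with more than one action is invisible. The corresponding rows of $J^\top$ vanish identically, so all updates lie in one proper subspace. If instead $\ell\le1$, the learner stays on the integral curve of $G\nabla F$ through $\theta_0$. Both sets are null because $n\ge2$. ∎

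*Proof of Theorem 2.* In the coordinates $\omega$, the map $F$ and its gradient fields depend only on the visible rows of $M$ and $\theta_0$. For almost every $M$, those rows have rank $p$. In verifying the hypotheses of Lemma 4, we may therefore assume $n=n_v$.

For each $\theta$, the map $M\mapsto J(\theta)M$ is onto the $\ell\times p$ matrices. Those of deficient rank have codimension $p-\ell+1\ge2$. So for almost every $M$, the set $\{\sigma=0\}$ is semialgebraic in $x$ of codimension at least two. By Proposition 1(b), the closed set $Z=Z_G\cup\{\sigma=0\}$ is a finite union of manifolds of codimension at least two.

Apply Sard's theorem to the projection of each of these manifolds along $\operatorname{im}M$. For almost every $\theta_0$, the set $Z$ misses $\theta_0$ and meets $\theta_0+\operatorname{im}M$ in finitely many manifolds of codimension at least two. Its complement in that affine space is open, connected and of full measure. Apply Lemma 4 to this complement. ∎

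## D Proof of Theorem 3

Ignore the stopping rule. By Lemma 1(a) and (c), $\sigma$ has a positive lower bound on $F^{-1}(\overline B)$, and $\Gamma$ is bounded there. Every polygon in $B$ can therefore be lifted from every point above its start. Lemma 3 holds for all these lifts with one constant $C$.

Let $\theta^{(j)}$ be the logits at the start of round $j$. The learner matches every lesson, so $F(\theta^{(j)})=y^0$. The lift of $q_j$ retraces itself and ends at $\theta^{(j)}$. For all large $j$, Lemma 3 bounds the learner's deviation from this lift by
$$e^{-j(1+|q_j|)}e^{C|q_j|}\le e^{-j}.$$
These errors are summable, so $\theta^{(j)}$ converges to some $\theta^\infty\in F^{-1}(y^0)$.

Fix $\theta^*\in F^{-1}(B)$. By Proposition 1(a) and Chow–Rashevskii, some polygon in $B$ has a lift from $\theta^\infty$ to $\theta^*$. The endpoint of a lift depends continuously on its starting point and on the vertices. A nearby polygon from our list thus has a lift ending as close to $\theta^*$ as we wish, from every $\theta^{(j)}$ with $j$ large.

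That polygon occurs infinitely often, and the learner's deviation tends to zero. This proves density. Finally, $F^{-1}(B)$ contains a nonempty open set on which $R>R^*-\varepsilon$, so the stopping rule is eventually met. ∎

## E Proof of Theorem 4

**Part (a).** By (5), the learner's steps are explicit when read backwards. For $u=(u_1,\dots,u_m)\in\mathbb R^{\ell m}$, define
$$\vartheta_t=\vartheta_{t-1}+GJ(\vartheta_{t-1})^\top u_t,\qquad\Phi(\vartheta_0,u)=\vartheta_m.$$
If $m$ lessons take $\theta_0$ to $\vartheta_0$, then $\Phi(\vartheta_0,u)=\theta_0$ for some $u$. For small $u$, the converse holds by the uniqueness in Lemma 2.

By Sard's theorem, $\Phi^{-1}(\theta_0)$ is a manifold of dimension $\ell m$ for almost every $\theta_0$. This gives the upper bound.

Put $r=\min(\ell m,n)$. For the lower bound, it suffices to show that $\partial_u\Phi$ has rank $r$ somewhere. Indeed, it then has rank $r$ almost everywhere by analyticity. The map $(\vartheta_0,u)\mapsto(\Phi,u)$ is a local diffeomorphism near $u=0$. By Fubini, for almost every $\theta_0$ there is a small $u$ at which the implicit solution $u\mapsto\vartheta_0$ has rank $r$. The reachable set then contains an $r$-dimensional manifold.

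By the chain rule, the minors of $\partial_u\Phi$ are rational expressions in
$$e^{\vartheta_0},\ u_1,\ e^{\vartheta_1},\ u_2,\ \dots,\ e^{\vartheta_{m-1}},\ u_m,\tag{9}$$
and they are polynomial in $G$.

*The coordinates in (9) are algebraically independent functions of $(\vartheta_0,u)$.* This is clear for $e^{\vartheta_0}$. Suppose it holds up to $e^{\vartheta_{t-1}}$. Consider a relation $\sum_\alpha Q_\alpha e^{\langle\alpha,\vartheta_t\rangle}=0$, where each $Q_\alpha$ is a polynomial in $u_t$ and the earlier functions.

As a function of $u_t$, the term $\alpha$ has frequency $J(\vartheta_{t-1})G\alpha$. For $\alpha\ne\beta$, the function $J(\cdot)G(\alpha-\beta)$ is not identically zero, because the image of $\nabla f$ has interior. Also, $\vartheta_{t-1}=\vartheta_0$ when the earlier $u_i$ vanish. So the frequencies are distinct for almost all values of the earlier parameters. Exponentials with distinct frequencies are linearly independent over polynomials. The induction hypothesis now gives $Q_\alpha=0$ for every $\alpha$.

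We may therefore test whether a minor vanishes identically by assigning the variables (9) freely. Give all $e^{\vartheta_t}$ one value and all $u_t$ one value, chosen so that the Hessian $H$ of $\langle u_t,F\rangle$ is invertible. The column space of $\partial_u\Phi$ becomes
$$\sum_{j<m}\operatorname{im}\,(I+GH)^jGJ^\top=\sum_{j<m}\operatorname{im}\,(GH)^jGJ^\top.\tag{10}$$
It remains to find one complex symmetric $G$ for which (10) has dimension $r$. The same then holds for almost every real symmetric $G$.

Write $H=E^\top E$ over $\mathbb C$, and put $W=E^{-\top}J^\top$. Replacing $E$ by $OE$ with $O\in SO(n)$ replaces $W$ by $OW$. Since $W$ has rank $\ell$, some real $\ell\times n$ matrix $Q$ has $\det(QW)\ne0$, and Gram–Schmidt makes its rows orthonormal. So each $\ell\times\ell$ minor of $OW$ is a nonzero analytic function on the connected group $SO(n)$. We may thus assume that any $\ell$ rows of $W$ are independent.

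Divide the first $r$ rows into at most $m$ groups of size at most $\ell$. Let $\Delta$ be an invertible diagonal matrix that is constant on each group, with distinct values on distinct groups. For $G=E^{-1}\Delta E^{-\top}$,
$$(GH)^jGJ^\top=E^{-1}\Delta^{j+1}W.$$
By Lagrange interpolation, polynomials in $\Delta$ of degree less than $m$ isolate each group among the first $r$ rows. The rows within a group are independent, so (10) has dimension $r$. This proves (a).

**Part (b).** Take the actions of $\pi^*$ as reference actions. This is a linear change of logits, under which $G$ changes by congruence. Now $\pi^*$ corresponds to $x=0$.

Put $y^*=A^L\mu(\pi^*)$. Let $\mathbf a(s,a)\in\mathbb R^\ell$ be the vector of advantages of the learner's features under $\pi^*$. The performance difference identity [11] reads
$$A^L\mu(\pi)-y^*=\sum_s\sum_{a\ne a_s}d^\pi(s)\,\pi_s(a)\,\mathbf a(s,a).$$
Whether $s$ is ever reached does not depend on the action taken at $s$. The hypothesis therefore implies that every vector $c_{s,a}=d^{\pi^*}(s)\,\mathbf a(s,a)$ is nonzero. The identity also shows that these vectors span $\mathbb R^\ell$, and that
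$$F=y^*+\sum_ic_ix_i+O(\|x\|^2).$$
Since $F$ is analytic at $x=0$,
$$F_j(\theta):=e^j\big(F(\theta-j\mathbf 1)-y^*\big)\longrightarrow F_\infty(\theta):=\sum_ic_ie^{\theta_i},$$
with all derivatives, uniformly on compact sets.

The map $F_\infty$ is admissible: the $c_i$ span, and the Hessian $\operatorname{diag}(\langle u,c_i\rangle e^{\theta_i})$ is invertible for almost every $u$. Choose $G$ outside the exceptional sets of Proposition 1(a) for both $F$ and $F_\infty$.

Apply the construction in Lemma 4 to $F_\infty$, with start $0$ and target $-\mathbf 1$. It gives a ball $W$ and polygons $q_z$. Translate these polygons to start at $F_j(0)$. Their lifts for $F_j$ converge uniformly to their lifts for $F_\infty$. Near these lifts, the constants in Lemmas 2 and 3 are uniform for large $j$. Hence the Brouwer argument works with a single $N$ for all $j\ge j_0$.

Nearest points are unaffected by translating the logits and by rescaling and translating the features. A number of lessons independent of $j$ therefore takes the original learner from $-j\mathbf 1$ to $-(j+1)\mathbf 1$, for every $j\ge j_0$. The worldview is adequate, so Theorem 1 first takes her from $\theta_0$ to $-j_0\mathbf 1$. Finally,
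$$R^*-R(\pi_{-j\mathbf 1})=O(e^{-j}),$$
so $O(\log(1/\varepsilon))$ lessons suffice. ∎
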